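# The asymptotic cost of the smooth part in locating a common jump of many regression curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $p$-variate regression function, the sum of an unknown $\beta$-Hölder part and one jump, is observed at $n$ equidistant points with i.i.d. sub-Gaussian error vectors. The dimension $p$ may grow with $n$. For a single curve, two-stage estimators locate the jump as accurately as if the smooth part were known. We show that this can fail for many curves, even in rate, and we compute the loss. The squared jump size has to be multiplied by an efficiency factor, which is given in closed form. Suppose that the jump is small relative to the Hölder constant, that a logarithmic signal condition holds, and that the resulting effective jump tends to 0. Then the asymptotic minimax risk for truncated quadratic loss equals that of a scalar parametric model with the effective jump. One randomized two-stage estimator attains this risk, given only a bound on the noise level and a range for $\beta$. For bounded effective jumps we obtain the minimax rate.

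*Keywords:* Adaptive estimation; Brownian motion; Change point; High dimension; Minimax risk; Nonparametric regression; Panel data; Pitman estimator

## 1. Introduction

A jump in a single regression curve can be located without paying for ignorance about the rest of the curve. For a jump of fixed size the parametric rate $n^{-1}$ is attainable; see Korostelev (1987), Loader (1996) and Gijbels et al. (1999). Müller and Song (1997) showed that a two-stage estimator also has the parametric limit law when the jump shrinks and the smooth part is merely Lipschitz continuous. We ask when this principle holds and what replaces it when it fails. The question arises when many curves jump at a common point, because the jump may then be locatable although the vector of jump sizes cannot be estimated.

For piecewise constant means, common change points were studied by Bai (2010), Wang and Samworth (2018), Bhattacharjee et al. (2019) and Li et al. (2024), among others. Wang and Shao (2023) obtained a limit law for weak dense changes, and the preprint arXiv:2612.49789 gives minimax results for sparse ones. Smooth trends are allowed in Chen et al. (2022) and in arXiv:2410.23706, whose procedures start from jumps that are detectable in individual coordinates. To our knowledge, neither the optimal localization rate nor the optimal constant was known when trends are present and the individual jumps are too small for that.

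We consider $\mathbb R^p$-valued measurements

$$y_i=g(i/n)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

$$g(x)=h(x)+\Delta\,1_{[\tau,1]}(x),\qquad \|\Delta\|\ge\kappa, \tag{1.2}$$

where $\|\cdot\|$ is the Euclidean norm. The function $h$ has Hölder exponent $\beta>0$ and constant $L$ in this norm, and the errors have variance at most $\sigma^2$ in every direction. The quantities $p,\kappa,L$ may depend on $n$. With a constant $c_\beta$ defined in (2.1), for which $c_1=1/12$, put

$$b_n=n(\kappa/L)^{1/\beta},\qquad \lambda_n=\frac{c_\beta b_n\kappa^2}{p\sigma^2},\qquad I_n=\frac{\kappa^2}{\sigma^2}\,e_\beta(\lambda_n), \tag{1.3}$$

$$e_\beta(\lambda)=\begin{cases}\dfrac{\lambda}{1+\lambda}, & \lambda\le 2\beta,\\[3mm] 1-\dfrac1{2\beta+1}\Big(\dfrac{2\beta}{\lambda}\Big)^{2\beta/(2\beta+1)}, & \lambda>2\beta.\end{cases} \tag{1.4}$$

The smooth part needs about $b_n$ observations to undo the jump, and $\lambda_n$ is the energy per coordinate that it cannot mask.

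Assume that the errors are sub-Gaussian, $\kappa/L\to0$ and $b_nI_n/\log n\to\infty$. We show that the minimax rate for $\tau$ is $(nI_n)^{-1}$ if $I_n$ is bounded (Theorem 2.1). If $I_n\to0$, the minimax quadratic risk, in the usual truncated sense, is asymptotically

$$16\,\zeta(3)\,(nI_n)^{-2}$$

(Theorem 2.3), where $\zeta$ is Riemann's function. It is attained without knowledge of $\beta$, $L$, $\kappa$ or the error covariance. Under these conditions the smooth part costs nothing if and only if $\lambda_n\to\infty$ (Corollary 2.1). The window conditions of Müller and Song force $n\kappa^3\to\infty$, which is this requirement for $p=\beta=1$.

As an example, let each of $p$ curves have Lipschitz constant $L_0$ and jump by $\pm d$. Then $\lambda_n=nd^3/(12L_0\sigma^2)$, and

$$\frac1{nI_n}\sim\frac{\sigma^2}{npd^2}\quad\text{if } nd^3\to\infty,\qquad \frac1{nI_n}\sim\frac{12L_0\sigma^4}{n^2pd^5}\quad\text{if } nd^3\to0 .$$

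For $p\asymp n^{1/2}$ and $d=n^{-2/5}$, the optimal rate is $n^{-7/10}$ when the trends are known and only $n^{-1/2}$ when they are not.

Section 2 contains the estimators and the main results, and Section 3 treats the pilot estimator. Upper bounds and limit laws are proved in Section 4, lower bounds in Section 5.

## 2. Estimators and main results

Indices $n$ are often suppressed. Let $\beta'=\lceil\beta\rceil-1$, and let $\mathcal H_p(\beta,L)$ consist of all $h:[0,1]\to\mathbb R^p$ with

$$\|h^{(\beta')}(x)-h^{(\beta')}(x')\|\le L|x-x'|^{\beta-\beta'} .$$

Let $\mathcal F$ be the corresponding class of real functions on $\mathbb R$ with $L=1$. With $s(x)=\frac12\operatorname{sign}(x)$, define

$$c_\beta=\inf_{f\in\mathcal F}\int_{\mathbb R}(s+f)^2 . \tag{2.1}$$

For $\beta\le1$, pairing $x$ with $-x$ shows that $f(x)=-s(x)\min\{|2x|^\beta,1\}$ is optimal, so that $c_\beta=\beta^2/\{2(\beta+1)(2\beta+1)\}$. Put $\gamma=2\beta/(2\beta+1)$. Differentiation gives

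$$e_\beta(\lambda)=1-\max_{0\le t\le1}\frac{t^2}{1+\lambda t^{2+1/\beta}},\qquad\text{with maximizer } t_\lambda=\min\{1,(2\beta/\lambda)^{\gamma/2}\}. \tag{2.2}$$

The constants $\sigma>0$, $K_0\ge1$, $\tau_0\in(0,\frac14]$, the integer $\nu\ge1$ and $\beta\in[1/\nu,\nu]$ are fixed. Our assumptions are:

(A1) The $\varepsilon_i$ are i.i.d. with mean 0 and a nonsingular covariance matrix $\Sigma$ whose eigenvalues are at most $\sigma^2$. Moreover $E\exp\langle u,\varepsilon_i\rangle\le\exp(K_0^2u^\top\Sigma u/2)$ for all $u$.

(A2) $h\in\mathcal H_p(\beta,L)$, $\|\Delta\|\ge\kappa$, $\tau\in[\tau_0,1-\tau_0]$, and $\theta=n\tau$ is an integer.

(A3) $\kappa/L\to0$ and $b_nI_n/\log n\to\infty$.

(A4) $I_n\to0$ (contiguous case). Some results need only

(A4′) $I_n=O(1)$.

Let $\mathcal P_n$ be the class of all models satisfying (A1) and (A2). The first part of (A3) can be met for a fixed function $g$ by letting $L$ grow slowly. Theorem 3.2 shows that the second part is nearly necessary. The estimators use only $\nu$ and the bound $\bar\sigma=K_0\sigma$.

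For $r$ a power of 2, let $\bar y(k,r)$ be the mean of the $y_i$ over the block $B(k,r)=\{i:kr<i\le(k+1)r\}$. A *weight sequence* is a finitely supported $w=(w_l)_{l\ge1}$ with $\sum w_l=1$. Whenever the blocks involved lie in $\{1,\dots,n\}$, put

$$V(w;k,r)=\sum_l w_l\{\bar y(k+l,r)-\bar y(k-l,r)\}. \tag{2.3}$$

If $\sum w_ll^i=0$ for all odd $i\le d$, polynomials of degree at most $d$ do not contribute to (2.3). Let $w^{(j)}$ be the unique weight sequence supported on $(j-1)\nu<l\le j\nu$ with $\sum w_ll^i=0$ for $1\le i<\nu$. Write $V_j(k,r)=V(w^{(j)};k,r)$.

The first stage, described in Section 3, selects a block $B(k,a)$ near $\theta$. Let $R_j$ be the union of the blocks $B(k\pm l,a)$, $(j-1)\nu<l\le j\nu$. Put $V_j=V_j(k,a)$ and $G=B(k,a)\cup R_1\cup R_2\cup R_3$. The second stage estimates a direction and then searches $G$.

*Direction.* Let $m=\lceil\log\log n\rceil$. The *candidates* are the vectors $v=V(w;k_r,r)$ for which

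- $r\ge6\nu a$ and $B(k_r,r)\supset B(k,a)$;
- $w$ is supported on $\{2,\dots,m\}$, satisfies $\sum w_l^2\le1$, and has rational entries with a common denominator of at most $m$.

No candidate uses data from $G\cup R_4\cup R_5\cup R_6$. Define signs $\chi(i)$ of period $2^\nu$ by

$$\sum_{i=1}^{2^\nu}\chi(i)x^{i-1}=\prod_{j=0}^{\nu-1}(1-x^{2^j}).$$

These are the Prouhet–Thue–Morse signs. They annihilate polynomials of degree less than $\nu$ on each block $B(\cdot,2^\nu)$. Let $v^\pm$ be computed like $v$ from the data $(1\pm\chi(i))y_i$, so that $v^+$ and $v^-$ are independent. A candidate is *admissible* if

$$\langle v^+,v^-\rangle\le5\langle V_5,V_6\rangle,\qquad \langle v,V_5\rangle\ge\langle V_5,V_6\rangle/(\nu+2). \tag{2.4}$$

Let $u=v/\|v\|$ for the admissible $v$ that maximizes $\langle v,V_5\rangle/\|v\|$.

*Location.* Put $z_i=\langle u,y_i\rangle$. On $R_4$, fit by least squares the function $P(i)\pm J/2$, where $P$ is a polynomial of degree less than $\nu$ and the sign is positive on the right half of $R_4$. Call the estimates $\hat P,\hat J$ and the mean squared residual $\hat\sigma^2$. Define

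$$T_n(t)=\frac{\hat J}{\hat\sigma^2}\sum_{i\in G,\ i\ge t}\{z_i-\hat P(i)\},\qquad t\in G,$$

$$\hat\tau=\frac1n\operatorname*{arg\,max}_{t\in G}T_n(t),\qquad \hat\tau^*=\frac1n\,\frac{\sum_{t\in G}t\exp T_n(t)}{\sum_{t\in G}\exp T_n(t)} . \tag{2.5}$$

If one of these definitions fails, an arbitrary value is used. The standardized jump of the projected series and its estimate are

$$\delta_n=\langle u,\Delta\rangle/(u^\top\Sigma u)^{1/2},\qquad \hat\delta_n=\hat J/\hat\sigma .$$

Infima over $\tilde\tau$ below extend over all estimators, including those that use $\beta,L,\kappa,\sigma$. All lower bounds already hold for $N(0,\sigma^2\mathrm{Id})$ errors.

**Theorem 2.1.** *Assume* (A1)–(A3) *and* (A4′).

(A) *Uniformly over $\mathcal P_n$, we have $\delta_n^2\ge(1-o_p(1))I_n$ and*

$$|\hat\tau-\tau|+|\hat\tau^*-\tau|=O_p\big((nI_n)^{-1}\big).$$

(B) *This rate is optimal:*

$$\liminf_{n\to\infty}\ \inf_{\tilde\tau}\ \sup_{\mathcal P_n}P\big(nI_n|\tilde\tau-\tau|\ge\tfrac12\big)>0 .$$

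Let $W$ be a two-sided Brownian motion and $Z(t)=W(t)-|t|/2$. Let $\xi$ be the maximizer of $Z$, which is almost surely unique (Bhattacharya and Brockwell, 1976). Let $\xi^*$ be the mean of the random probability density $\pi$ proportional to $\exp Z$. It is known that $E\xi^2=26$ (see Ibragimov and Has'minskii, 1981) and that $E\xi^{*2}=16\zeta(3)$ (Rubin and Song, 1995).

**Theorem 2.2.** *Assume* (A1)–(A3) *and* (A4′). *Consider a sequence of models for which $\delta_n\to0$ in probability, as is the case if $\Delta^\top\Sigma^{-1}\Delta\to0$. Then $\hat\delta_n/\delta_n\to1$ in probability,*

$$T_n(\theta+\lfloor t/\delta_n^2\rfloor)-T_n(\theta)\Rightarrow Z(t)\quad\text{on }\mathscr D([-M,M])\text{ for each }M>0,$$

*and $n\hat\delta_n^2(\hat\tau-\tau)\Rightarrow\xi$, $\ n\hat\delta_n^2(\hat\tau^*-\tau)\Rightarrow\xi^*$.*

This yields asymptotic confidence intervals for such sequences. For the main result, put

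$$\mathcal R_{n,M}(\tilde\tau)=E\min\{n^2I_n^2(\tilde\tau-\tau)^2,\,M\}.$$

**Theorem 2.3.** *Under* (A1)–(A4),

$$\lim_{M\to\infty}\liminf_{n\to\infty}\ \inf_{\tilde\tau}\sup_{\mathcal P_n}\mathcal R_{n,M}(\tilde\tau)=\lim_{M\to\infty}\limsup_{n\to\infty}\ \sup_{\mathcal P_n}\mathcal R_{n,M}(\hat\tau^*)=16\,\zeta(3). \tag{2.6}$$

The proof explains the two branches of (1.4). For $\lambda\le2\beta$ the least favorable smooth part masks the whole jump. For $\lambda>2\beta$ it masks only a component of norm $t_\lambda\kappa$, which it can undo more quickly.

A known smooth part can be subtracted, so knowing $h$ corresponds to the subclass $\mathcal P_n^0$ with $h\equiv0$.

**Corollary 2.1.** *Under* (A1)–(A4), *the first expression in* (2.6), *with $\mathcal P_n^0$ in place of $\mathcal P_n$, equals $16\zeta(3)$ if $\lambda_n\to\infty$. Otherwise it is strictly smaller.*

The example in Section 1 corresponds to the subclass $\mathcal P_n'$ in which each coordinate of $h$ lies in $\mathcal H_1(\beta,Lp^{-1/2})$ and each coordinate of $\Delta$ equals $\pm\kappa p^{-1/2}$.

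**Corollary 2.2.** *Theorem 2.1 holds for $\mathcal P_n'$. So does Theorem 2.3, provided that $\lambda_n\to0$ or $\lambda_n\to\infty$.*

We do not determine the constant for $\mathcal P_n'$ when $\lambda_n$ has a finite positive limit.

Several ingredients have precedents. Projection on an estimated direction is used by Wang and Samworth (2018), and with a buffer around a pilot estimate by Liu and Liu (2026). Inner products of independent contrasts are in the spirit of Wang and Shao (2023). A factor of the form $\lambda/(1+\lambda)$ occurs in Gaussian clustering (Ndaoud, 2022). Lemma 4.1 adapts the duality of Donoho (1994) and the scaling argument of Donoho and Low (1992).

## 3. A multiscale pilot estimator

The pilot follows the narrowest-over-threshold principle of Baranowski et al. (2019). Put

$$q=(p\log n)^{1/2}+\log n,\qquad \alpha_r^2=\frac{2\bar\sigma^2q}{r}\max_{j=1,2}\sum_l\big(w^{(j)}_l\big)^2 .$$

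Let $U$ be uniform on $[1,2]$ and independent of the data. A pair $(k,r)$ with $r\ge\log n$ is *significant* if

$$Q(k,r):=\langle V_1(k,r),V_2(k,r)\rangle\ge16\,U\alpha_r^2 .$$

The pilot $(\tilde k,\tilde a)$ is the first significant pair, ordered by $r$ and then by $k$. The randomization will allow us to use the data near $\theta$ in both stages.

From here on we take $\sigma=1$, by scaling. We work with an arbitrary sequence of models in $\mathcal P_n$, which gives uniformity, and we pass to subsequences when convenient. The letters $c,C$ denote positive constants not depending on $n$. Write

$$D=\|\Delta\|,\qquad e=e_\beta(\lambda_n),\qquad a_0=\max\{q/D^2,\log n\}.$$

Since $e\asymp\min\{\lambda,1\}$, we have $bI\asymp p\min\{\lambda^2,\lambda\}$. Hence (A3) gives $q=o(b\kappa^2)$ and $qe\ge c\log n$. Together with $I=\kappa^2e=O(1)$, this yields

$$a_0=o(b),\qquad b=o(n),\qquad a_0\kappa^2=O(q),\qquad a_0D^2e\to\infty . \tag{3.1}$$

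Call a random vector $X$ *$\omega$-sub-Gaussian* if $E\exp\langle u,X\rangle\le\exp(\omega^2\|u\|^2/2)$ for all $u$. Let $X,X'$ be independent and $\omega$-sub-Gaussian. Conditioning on each in turn, and replacing the other by a Gaussian vector, gives

$$E\exp(t\langle X,X'\rangle)\le(1-t^2\omega^4)^{-p/2},\qquad |t|\omega^2<1. \tag{3.2}$$

By Chernoff's bound, each of the inequalities

$$|\langle u,X\rangle|\le\omega\|u\|(2x)^{1/2},\qquad |\langle X,X'\rangle|\le\omega^2\{(2px)^{1/2}+x\} \tag{3.3}$$

fails with probability at most $2\exp(-x)$.

**Theorem 3.1.** *Assume* (A1)–(A3) *and* (A4′). *There are nonrandom sets $\mathcal S_n$ of bounded cardinality, depending on the model, with the following properties.*

(A) *$P((\tilde k,\tilde a)\in\mathcal S_n)\to1$. Each $(k,a)\in\mathcal S_n$ satisfies $a\asymp a_0$, and $\theta\in B(k+l,a)$ for some $|l|\le2\nu$.*

(B) *If $D^2e=O(1)$, then with probability tending to 1 the pilot equals an $\mathcal S_n$-valued function of $U$ alone.*

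**Proof.** Let $M(k,r)=\max_{j=1,2}\|EV_j(k,r)\|$. There are at most $n$ pairs for large $n$. By (3.3) with $x=2\log n$, with probability tending to 1 all of them satisfy

$$|Q-EQ|\le4\alpha_rM+2\alpha_r^2 . \tag{3.4}$$

On this event $Q\le(M+2\alpha_r)^2$, so every significant pair has $M\ge2\alpha_r$.

Let $r_1$ be the smallest power of 2 with $r_1\ge\log n$ and $\alpha_{r_1}\le D/10$. Then $r_1\asymp a_0$. For $r\le r_1$, Taylor's formula and (3.1) show that $h$ contributes $O(\kappa(r/b)^\beta)=o(\kappa)$ to $EV_j$, whereas $\alpha_r\ge c\kappa$. If $\theta\in B(k,r_1)$, then (3.4) gives

$$Q(k,r_1)\ge(0.58-o(1))D^2>32\alpha_{r_1}^2 .$$

Hence $\tilde a\le r_1$.

A significant pair with $r\le r_1$ must have $\theta\in B(k+l,r)$ for some $|l|\le2\nu$, since otherwise $M=o(\kappa)<2\alpha_r$. It also satisfies $2\alpha_r\le M\le CD$, so $r\ge ca_0$. The pairs with these properties form a set $\mathcal S_n$ of bounded cardinality. This proves (A).

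If $D^2e=O(1)$, then $a_0D^2=O(q)$, and so $D=O(\alpha_r)$ on $\mathcal S_n$. For pairs in $\mathcal S_n$,

$$Q-EQ=O_p(Dr^{-1/2}+p^{1/2}r^{-1})=o_p(\alpha_r^2).$$

Since $U$ has a bounded density, replacing $Q$ by $EQ$ changes none of the significance decisions on $\mathcal S_n$, with probability tending to 1. This proves (B). □

A standard mixture argument shows that the order $\log n$ in (A3) cannot be lowered when $\kappa/L$ is polynomially small.

**Theorem 3.2.** *There is a $c=c(\beta)>0$ such that $1\le b_n=o(n)$ and $b_nI_n\le c\log(n/b_n)$ imply*

$$\liminf_{n\to\infty}\ \inf_{\tilde\tau}\sup_{\mathcal P_n'}P(|\tilde\tau-\tau|\ge\tfrac16)\ge\tfrac12 .$$

**Proof.** Dilating a smooth step gives an $f_0\in\mathcal F$ for which $\psi_0=s+f_0$ has compact support. Take standard normal errors and

$$g(i/n)=\Delta\,\psi_0\big((i-\theta+\tfrac12)/b\big),$$

where $\Delta$ has independent symmetric coordinates $\pm\kappa p^{-1/2}$. Let $\theta$ be uniform on $N\asymp n/b$ points of $[n/4,n/3]$, chosen so that the supports are disjoint. These models lie in $\mathcal P_n'$. The chi-square divergence of their mixture from the law with $g\equiv0$ is at most

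$$N^{-1}\cosh^p(C\lambda)\le N^{-1}\exp(C'bI),$$

which tends to 0 if $c$ is small. The same holds for $[2n/3,3n/4]$. The total variation distance between the two mixtures therefore tends to 0. □

## 4. Proofs: Upper bounds and weak convergence

Throughout this section (A1)–(A3) and (A4′) hold. We first construct the weights behind the constant in (2.6).

**Lemma 4.1.** *The infimum $c_\beta$ is positive and is attained at some $f_*\in\mathcal F$. For each $\eta>0$ and all sufficiently small $\rho>0$, there is a rational weight sequence $w$ with $w_1=0$ and*

$$2\sum w_l^2\le(1+\eta)\rho\gamma^2/c_\beta \tag{4.1}$$

*that has the following property. For $r\ge r_0(\eta,\rho)$, the contribution of any $h\in\mathcal H_p(\beta,L)$ to $V(w;k,r)$ has norm at most*

$$(1-\gamma+\eta)\,L\,\{r/(n\rho)\}^\beta . \tag{4.2}$$

**Proof.** The class $\mathcal F$ is convex and symmetric, and it contains all polynomials of degree at most $\beta'$. By Taylor's formula and the Arzelà–Ascoli theorem, a sequence in $\mathcal F$ that is bounded in $L^2[-1,1]$ has a subsequence converging locally uniformly to a member of $\mathcal F$.

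For $T\ge1$, the minimum $c(T)$ of $\int_{-T}^T(s+f)^2$ over $\mathcal F$ is therefore attained at some $f_T$. It is positive because $f_T$ is continuous. The function $\psi_T=(s+f_T)1_{[-T,T]}$ is unique by strict convexity, and hence odd. The numbers $c(T)$ increase and are at most $c_\beta\le\int\psi_0^2<\infty$. A limit point $f_*$ of the $f_T$ satisfies $\int(s+f_*)^2\le\lim c(T)$. Thus $f_*$ attains (2.1), and $c(T)\to c_\beta$.

Put $A_T=\int\psi_Ts$. The projection inequality $\int\psi_T(s+f)\ge c(T)$ and the symmetry of $\mathcal F$ give

$$\Big|\int\psi_Tf\Big|\le A_T-c(T),\qquad f\in\mathcal F. \tag{4.3}$$

For $d>0$, the function $f_d(x)=d\,f_*(xd^{-1/\beta})$ lies in $\mathcal F$, and $\int(d\,s+f_d)^2=c_\beta d^{2/\gamma}$. By the Cauchy–Schwarz inequality and (4.3),

$$c_\beta d^{1/\gamma}\ge\int\psi_T(d\,s+f_d)\ge c(T)+(d-1)A_T .$$

Letting $T\to\infty$, and then $d\to1$ from either side, shows that $A_T\to c_\beta/\gamma$. For a large fixed $T$, the odd kernel $K=\psi_T/A_T$ thus satisfies

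$$\int Ks=1,\qquad \int K^2<(1+\eta)\gamma^2/c_\beta,\qquad \sup_{f\in\mathcal F}\Big|\int Kf\Big|<1-\gamma+\eta . \tag{4.4}$$

The last bound forces the moments of $K$ up to order $\beta'$ to vanish.

Next we discretize. Let $K_w$ be the odd step function equal to $w_l/\rho$ on $((l-\frac12)\rho,(l+\frac12)\rho]$ for $2\le l\le T/\rho$, and to 0 elsewhere on the positive axis. Then $\int K_w^2=2\sum w_l^2/\rho$. As $\rho\to0$, the $L^2$ projection of $K$ on these step functions converges to $K$. It satisfies the constraints

$$\int K_ws=1,\qquad \int K_w(x)x^i\,dx=0\quad(i\le\beta'\text{ odd})$$

up to $o(1)$. They can be met exactly by adding an $o(1)$ linear combination of the projections of $s$ and of these monomials, whose Gram matrix has a nonsingular limit. In terms of $w$, the constraints read $\sum w_l=1$ and $\sum w_ll^i=0$ for odd $i\le\beta'$. Their rational solutions are dense. We may therefore take $w$ rational with $\int(K_w-K)^2$ arbitrarily small, and (4.1) follows.

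Finally, project $h$ on any unit vector. Center its argument at the midpoint of $B(k,r)$, measure it in units of $r/\rho$ observations, and divide by $L\{r/(n\rho)\}^\beta$. The result extends to some $f\in\mathcal F$. Subtracting the Taylor polynomial of $f$ at 0 changes neither the contrast (2.3) nor $\int Kf$. After that, $f$ lies in a fixed bounded equicontinuous family on $[-T-1,T+1]$. The contrast is a Riemann sum of mesh $\rho/r$ for $\int K_wf$, so (4.2) follows from (4.4). □

In the next two lemmas the pilot is replaced by a nonrandom sequence $(k,a)\in\mathcal S_n$. Then $u$ is independent of the errors in $G\cup R_4$. Let $h_i^\circ$ be the remainder at $i/n$ of the Taylor expansion of $h$ of order $\beta'$ at $\tau$. By (3.1), $\|h_i^\circ\|=o(\kappa)$ uniformly on $G\cup R_4\cup R_5\cup R_6$.

**Lemma 4.2.** *The projected jump $J=\langle u,\Delta\rangle$ satisfies*

$$J\ge(1-o_p(1))\,De^{1/2},\qquad \max_{i\in G\cup R_4}|\langle u,h_i^\circ\rangle|=o_p(J). \tag{4.5}$$

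**Proof.** Write $\mu=Ev$ for a candidate $v$. Both $EV_5$ and $EV_6$ are within $o(\kappa)$ of $\Delta$. The step is constant on each block used by $v$, so the annihilation property of $\chi$ gives

$$\|Ev^\pm-\mu\|\le Cm^{1/2}\kappa b^{-\beta}=o(\kappa).$$

The centered versions of $v,v^\pm,V_5,V_6$ are $\omega$-sub-Gaussian with $\omega^2\le C/a\le C'D^2/q$.

There are at most $m(2m+1)^m\log_2n$ candidates. Apply (3.3) with $x=(\log n)^{1/2}$, and with $x=2\log n$ for the terms involving $h_i^\circ$. With probability tending to 1 we obtain $\langle V_5,V_6\rangle=D^2(1+o(1))$ and, uniformly over the candidates,

$$\begin{aligned}&|\langle v^+,v^-\rangle-\|\mu\|^2|+|\langle v,V_5\rangle-\langle\mu,\Delta\rangle|+|\langle v-\mu,\Delta\rangle|\\ &\qquad+\max_{i\in G\cup R_4}|\langle v,h_i^\circ\rangle|=o(D\|\mu\|+D^2).\end{aligned} \tag{4.6}$$

On this event, every admissible $v$ has $\|\mu\|\le3D$ and $\langle v,\Delta\rangle\ge cD^2$. Consequently

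$$\langle v,V_5\rangle=(1+o(1))\langle v,\Delta\rangle,\qquad \max_i|\langle v,h_i^\circ\rangle|=o(\langle v,\Delta\rangle),$$

uniformly over admissible $v$. It remains to exhibit one admissible candidate for which $\langle v,\Delta\rangle^2/\|v\|^2$ is nearly $D^2e$ or larger.

Fix a small $\eta>0$. Put $\lambda'=\min\{\lambda,1/\eta\}$, $e'=e_\beta(\lambda')$, $t=t_{\lambda'}$ and $R=bt^{1/\beta}\asymp b$. Along a subsequence the fractional part of $\log_2R$ converges. We can then fix a small $\rho$ and choose powers of two $r$ with $r/(\rho R)\to1$. Take $w$ from Lemma 4.1. By (3.1), $v=V(w;k_r,r)$ is a candidate for large $n$. By (4.1) and (4.2),

$$\|\mu-\Delta\|\le BD,\qquad E\|v-\mu\|^2\le SD^2,$$

where

$$B=(1-\gamma+2\eta)t,\qquad S=(1+2\eta)\frac{\gamma^2}{\lambda't^{1/\beta}} .$$

Thus $\|\mu\|\le2D$ and $\langle\mu,\Delta\rangle\ge(\gamma-2\eta)D^2$. Since $\gamma\ge2/(\nu+2)$, it follows from (4.6) that $v$ is admissible with probability tending to 1.

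From $E\|\varepsilon_i\|^4\le Cp^2$ and $\operatorname{tr}\Sigma^2\le p$ we get

$$\operatorname{var}\|v-\mu\|^2=O(p^2r^{-3}+pr^{-2})=o\big((S+1)^2D^4\big).$$

Also $\langle\mu,v-\mu\rangle=o_p(D^2)$. Hence

$$\frac{\langle v,\Delta\rangle^2}{\|v\|^2}\ge(1-o_p(1))\frac{\langle\mu,\Delta\rangle^2}{\|\mu\|^2+SD^2}.$$

For every $x\in[0,1]$, completing the square gives

$$\frac{\langle\mu,\Delta\rangle^2}{\|\mu\|^2+SD^2}\ge D^2-\|x\mu-\Delta\|^2-x^2SD^2\ge D^2\{1-(1-x+xB)^2-x^2S\}. \tag{4.7}$$

Take $x=\min\{1,e'/\gamma\}$, and first omit the terms $2\eta$ from $B$ and $S$. If $\lambda'\le2\beta$, then $t=1$ and $x\gamma=e'$, and the expression in braces equals

$$2e'-e'^2(1+1/\lambda')=e' .$$

If $\lambda'>2\beta$, then $x=1$ and $\lambda't^{1/\beta}=2\beta/t^2$, and it equals

$$1-t^2\{(1-\gamma)^2+\gamma^2/(2\beta)\}=1-t^2/(2\beta+1)=e' .$$

Restoring the omitted terms costs at most $C\eta e'$, where $C$ depends only on $\beta$. Finally $e'/e\ge e_\beta(1/\eta)$, which tends to 1 as $\eta\to0$. □

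**Lemma 4.3.** *Let $u$ be a nonrandom sequence of unit vectors satisfying* (4.5) *with $o$ in place of $o_p$. Then*

$$n\min\{\delta_n^2,1\}\,\big(|\hat\tau-\tau|+|\hat\tau^*-\tau|\big)=O_p(1). \tag{4.8}$$

*If $\delta_n\to0$, the conclusions of Theorem 2.2 hold.*

**Proof.** Divide the $z_i$ by $(u^\top\Sigma u)^{1/2}\le1$, which leaves $T_n$ unchanged. With $s_\theta(i)=s(i-\theta+\frac12)$, we then have on $G\cup R_4$

$$z_i=P(i)+\delta s_\theta(i)+o(\delta)+\varepsilon_i' .$$

Here $P$ is a polynomial of degree less than $\nu$, and the $\varepsilon_i'$ are i.i.d. with mean 0, variance 1 and bounded fourth moments. By (3.1), $a\delta^2\to\infty$. The point $\theta$ is at distance at least $a$ from the ends of $G$.

After rescaling by $a$, the Gram matrix of the fit on $R_4$ has a nonsingular limit. Therefore

$$|\hat J-\delta|+\max_G|\hat P-P|=o(\delta)+O_p(a^{-1/2})=o_p(\delta),\qquad \hat\sigma=1+o_p(1+\delta).$$

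Uniformly for $\theta+j\in G$, it follows that

$$T_n(\theta+j)-T_n(\theta)=\frac{\hat J}{\delta\hat\sigma^2}\Big\{\delta S_j-\delta^2|j|\big(\tfrac12+o_p(1)\big)\Big\}, \tag{4.9}$$

where $S_j=-\sum_{\theta\le i<\theta+j}\varepsilon_i'$ for $j\ge0$ and $S_j=\sum_{\theta+j\le i<\theta}\varepsilon_i'$ for $j<0$. The Hájek–Rényi inequality gives, for $N\ge1$,

$$P\Big(\max_{|j|\ge N}|S_j|/|j|>\delta/8\Big)\le C/(N\delta^2). \tag{4.10}$$

Suppose $\delta\to\infty$. By (4.10) with $N=1$, the difference (4.9) is at most $-M_n|j|$ for all $j$, where $M_n\to\infty$ in probability. Both errors are then $o_p(n^{-1})$.

Suppose $\delta=O(1)$. The first factor in (4.9) tends to 1, as does $\hat\delta/\delta$. By (4.10) and Kolmogorov's inequality, $Y=\max_j(\delta|S_j|-\delta^2|j|/8)=O_p(1)$. With probability tending to 1,

$$-2Y-\delta^2|j|\le T_n(\theta+j)-T_n(\theta)\le2Y-\delta^2|j|/4\quad\text{for all } j. \tag{4.11}$$

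Thus $n\delta^2|\hat\tau-\tau|\le8Y$, and summation gives $n\delta^2|\hat\tau^*-\tau|\le C\exp(4Y)$. This proves (4.8).

If $\delta\to0$, then (4.9) and Donsker's theorem for triangular arrays give the convergence to $Z$ on compact intervals. By (4.11), the range $\delta^2|j|>M$ is negligible as $M\to\infty$, both for the maximizer and for the sums in (2.5) centered at $\theta$. The two limit laws follow by continuous mapping. □

**Proof of Theorems 2.1(A) and 2.2.** For a nonrandom pilot in $\mathcal S_n$, condition on $u$ and apply Lemmas 4.2 and 4.3. This gives $\delta^2\ge(1-o_p(1))D^2e$, where $D^2e\ge I$, and it gives (4.8). Since $\mathcal S_n$ has bounded cardinality, both statements also hold for the actual pilot. Theorem 2.1(A) follows.

For a nonrandom pilot, the same conditioning shows that

$$E\Big[\big\{F(n\delta^2(\hat\tau^*-\tau))-EF(\xi^*)\big\}\,1\{\delta\le\eta_n\}\Big]\to0 \tag{4.12}$$

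for every bounded continuous $F$ and every sequence $\eta_n\to0$. The analogous statements hold for $\hat\tau$, for $\hat\delta/\delta$ and for the process.

If $D^2e=O(1)$, these statements extend to the actual pilot by Theorem 3.1(B) and conditioning on $U$. If $D^2e\to\infty$, they hold because $P(\delta\le\eta_n)\to0$. Theorem 2.2 follows on choosing $\eta_n$ with $P(\delta\le\eta_n)\to1$. □

**Proof of the upper bound in Theorem 2.3.** Take $\eta_n=I^{1/4}$ and $F(x)=\min\{x^2,M\}$. On $\{\delta>\eta_n\}$, (4.8) gives $nI|\hat\tau^*-\tau|=O_p(I^{1/2})$. On the complement, use $I\le(1+o_p(1))\delta^2$ and (4.12). Together,

$$\limsup_n\ \sup_{\mathcal P_n}\mathcal R_{n,M}(\hat\tau^*)\le EF(\xi^*)\le16\zeta(3).\qquad\square$$

## 5. Proofs: Lower bounds

In this section the errors are standard normal, and (A3) and (A4′) hold. Let $i_0=\lfloor n/2\rfloor$ and $H=\{i_0+1,\dots,i_0+N\}$, where $N=O(1/I)$. We compare (1.1) with the scalar model

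$$X_i=J_ns_\theta(i)+\varepsilon_i',\qquad i\in H, \tag{5.1}$$

in which $J_n$ is known and the $\varepsilon_i'$ are independent standard normal variables.

**Lemma 5.1.** *Suppose that $\lambda\to\infty$ or $\lambda=O(1)$. There is a sequence $J_n^2=(1+o(1))I$ such that, for any priors on $H$ and uniformly bounded loss functions for $\theta$, the minimax risk over $\mathcal P_n$ is at least the Bayes risk in* (5.1) *minus $o(1)$. The same holds for $\mathcal P_n'$ if $\lambda\to0$ or $\lambda\to\infty$, and for $\mathcal P_n^0$ if $\lambda\to\infty$.*

**Proof.** If $\lambda\to\infty$, take $h\equiv0$ and $\Delta=\kappa p^{-1/2}(1,\dots,1)$. By sufficiency this is (5.1) with $J_n^2=\kappa^2=(1+o(1))I$.

Now let $\lambda=O(1)$. Then $pe^2\asymp bI\to\infty$, and $t=t_\lambda$ is bounded away from 0. Put

$$\eta=p^{-1/4},\qquad R=b\{(1+\eta)t\}^{1/\beta},\qquad \omega^2=\frac{(1+\eta)t^2\kappa^2}{p-1},\qquad \psi=s+f_* .$$

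For $x\in(0,1)$ write $x_i=(i-i_0-x)/R$. The average over $x$ of $\sum_{i\in\mathbb Z}\psi(x_i)^2$ is $c_\beta R$. Fix an $x$ for which the sum is at most $c_\beta R$.

Let $u_1$ be a fixed unit vector. Independently of $\theta$, draw $A$ from $N(0,\omega^2\mathrm{Id})$ on the orthogonal complement of $u_1$. Set

$$\Delta=A+\kappa(1-t^2)^{1/2}u_1,\qquad g(i/n)=\Delta s_\theta(i)+Af_*(x_i). \tag{5.2}$$

With probability tending to 1 we have $t\kappa\le\|A\|\le(1+\eta)t\kappa$. On this event $\|\Delta\|\ge\kappa$, and the smooth part in (5.2) has Hölder constant at most $\|A\|(n/R)^\beta\le L$. The minimax risk is therefore at least the Bayes risk under (5.2), minus $o(1)$.

For $i\notin H$, the mean of $y_i$ is $A\psi(x_i)$ plus a known vector. These observations carry no information on $\theta$. Given them, $A=\bar A+A'$, where $\bar A$ is the conditional mean and $A'$ is $\omega$-sub-Gaussian and independent of $\theta$. The $p-1$ coordinates of $\bar A$ are independent $N(0,\omega^2\lambda'/(1+\lambda'))$ variables, where

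$$\lambda'=\omega^2\sum_{i\notin H}\psi(x_i)^2\le(1+o(1))\lambda t^{2+1/\beta}.$$

By (2.2), the vector $\bar\Delta=\Delta-A'$ satisfies

$$\|\bar\Delta\|^2\le(1+o_p(1))\,\kappa^2\Big\{1-t^2+t^2\frac{\lambda t^{2+1/\beta}}{1+\lambda t^{2+1/\beta}}\Big\}=(1+o_p(1))I . \tag{5.3}$$

For $i\in H$,

$$y_i=\bar\Delta s_\theta(i)+\bar Af_*(x_i)+A'\phi_i+\varepsilon_i,\qquad \phi_i=s_\theta(i)+f_*(x_i).$$

The $\phi_i$ are bounded, because $N/R\to0$. Condition on $\theta$ and on the observations outside $H$, and let $A''$ be an independent copy of $A'$. By (3.2), the chi-square divergence of the law of $(y_i)_{i\in H}$ from its law with $A'$ deleted is

$$E\exp\Big(\langle A',A''\rangle\sum_{i\in H}\phi_i^2\Big)-1\le(1-CN^2\omega^4)^{-p/2}-1 .$$

This tends to 0, since $pN^2\omega^4=O(1/(pe^2))$. Deleting $A'$ thus changes the Bayes risk by $o(1)$.

What remains is, by sufficiency, model (5.1) with the known jump $\|\bar\Delta\|$. Its Bayes risk is nonincreasing in the jump, because a smaller jump can be simulated by adding noise. The claim for $\mathcal P_n$ now follows from (5.3).

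For $\mathcal P_n'$ and $\lambda\to0$, take $t=1$, $R=b$ and $\omega^2=\kappa^2/p$, and let $A$ have $p$ independent symmetric coordinates $\pm\omega$. Then $\bar A_j=\omega\tanh Y_j$, where the $Y_j$ are independent, with law $N(\pm\lambda',\lambda')$ given $A_j=\pm\omega$, and $\lambda'\le\lambda$. Hence

$$\|\bar A\|^2\le\omega^2\sum_jY_j^2\le(1+o_p(1))\kappa^2\lambda,$$

which is (5.3). By Hoeffding's lemma $A'$ is conditionally $\omega$-sub-Gaussian. The rest of the argument is unchanged. □

**Proof of Theorem 2.1(B).** Take $N=1+\lceil1/I\rceil$ and the uniform prior on the two endpoints of $H$. The Kullback–Leibler divergence between the two Gaussian laws (5.1) is $J_n^2(N-1)/2=O(1)$, so the error probability of the best test stays away from 0. Apply Lemma 5.1 along subsequences. □

**Proof of the lower bound in Theorem 2.3.** Fix $T>0$. Take $N=\lceil T/I\rceil$ and the uniform prior on $H$. For a probability measure $\Pi$ on $\mathbb R$, put

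$$\Psi_M(\Pi)=\inf_d\int\min\{(t-d)^2,M\}\,\Pi(dt).$$

This functional is bounded, translation invariant and weakly continuous. The Bayes risk in (5.1) is the expectation of $\Psi_M$ at the posterior law of $I\theta$.

Suppose the true value satisfies $I(\theta-i_0)\to x\in(0,T)$. The log-likelihood ratio in (5.1) is distributed as $Z$ on a grid of mesh $J_n^2\to0$. So the posterior, centered at the true value, converges in law to $\pi$ conditioned on $[-x,T-x]$. Average over $x$, apply Lemma 5.1, and let $T\to\infty$. This gives

$$\liminf_n\ \inf_{\tilde\tau}\sup_{\mathcal P_n}\mathcal R_{n,M}(\tilde\tau)\ge E\Psi_M(\pi).$$

As $M\to\infty$, the minimizers in $\Psi_M(\pi)$ stay bounded, so by Fatou's lemma $\Psi_M(\pi)$ increases to the variance of $\pi$.

To compute the expected variance, let $E_t$ denote expectation under the measure with density $\exp Z(t)=\pi(t)/\pi(0)$. By the Cameron–Martin formula, $\pi(t+\cdot)$ has under this measure the original law of $\pi$. Therefore

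$$E\int(t-\xi^*)^2\pi(t)\,dt=\int E_t\{(t-\xi^*)^2\pi(0)\}\,dt=\int E\{\xi^{*2}\pi(-t)\}\,dt=E\xi^{*2}.$$

The right side equals $16\zeta(3)$, and monotone convergence completes the proof. □

**Proof of Corollary 2.1.** If $\lambda\to\infty$, the preceding proof applies to $\mathcal P_n^0$. Otherwise, take a subsequence on which $\lambda$ is bounded. The class $\mathcal P_n^0$ does not depend on $L$. Replacing $L$ by $2^{-\beta}L$ doubles $\lambda$, increases $I$ by a bounded factor, and preserves (A3) and (A4). By the upper bound in Theorem 2.3, the expression in question is at most

$$16\zeta(3)\limsup_n\{e_\beta(\lambda_n)/e_\beta(2\lambda_n)\}^2,$$

with the upper limit taken along the subsequence. By (1.4) this is less than $16\zeta(3)$. □

**Proof of Corollary 2.2.** The upper bounds hold because $\mathcal P_n'\subset\mathcal P_n$. If $\lambda\to0$ or $\lambda\to\infty$, the lower bounds follow from Lemma 5.1 as above. If $\lambda$ is bounded away from 0, then $\kappa^2=O(I)$, and the two-point argument applies with $h\equiv0$ and a known $\Delta$. Passing to subsequences gives the rate in all cases. □

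## References

Bai, J. (2010), Common breaks in means and variances for panel data, *J. Econometrics* **157**, 78–92.

Baranowski, R., Y. Chen and P. Fryzlewicz (2019), Narrowest-over-threshold detection of multiple change points and change-point-like features, *J. Roy. Statist. Soc. Ser. B* **81**, 649–672.

Bhattacharjee, M., M. Banerjee and G. Michailidis (2019), Change point estimation in panel data with temporal and cross-sectional dependence, arXiv:1904.11101.

Bhattacharya, P.K. and P.J. Brockwell (1976), The minimum of an additive process with applications to signal estimation and storage theory, *Z. Wahrsch. Verw. Gebiete* **37**, 51–75.

Chen, L., W. Wang and W.B. Wu (2022), Inference of breakpoints in high-dimensional time series, *J. Amer. Statist. Assoc.* **117**, 1951–1963.

Donoho, D.L. (1994), Statistical estimation and optimal recovery, *Ann. Statist.* **22**, 238–270.

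Donoho, D.L. and M.G. Low (1992), Renormalization exponents and optimal pointwise rates of convergence, *Ann. Statist.* **20**, 944–970.

Gijbels, I., P. Hall and A. Kneip (1999), On the estimation of jump points in smooth curves, *Ann. Inst. Statist. Math.* **51**, 231–251.

Ibragimov, I.A. and R.Z. Has'minskii (1981), *Statistical Estimation: Asymptotic Theory* (Springer, New York).

Korostelev, A.P. (1987), On minimax estimation of a discontinuous signal, *Theory Probab. Appl.* **32**, 727–730.

Li, J., L. Chen, W. Wang and W.B. Wu (2024), $\ell^2$ inference for change points in high-dimensional time series via a Two-Way MOSUM, *Ann. Statist.* **52**; arXiv:2208.13074.

Liu, B. and Y. Liu (2026), A general U-statistic framework for high-dimensional multiple change-point analysis, arXiv:2607.11256.

Loader, C.R. (1996), Change point estimation using nonparametric regression, *Ann. Statist.* **24**, 1667–1678.

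Müller, H.G. and K.S. Song (1997), Two-stage change-point estimators in smooth regression models, *Statist. Probab. Lett.* **34**, 323–335.

Ndaoud, M. (2022), Sharp optimal recovery in the two component Gaussian mixture model, *Ann. Statist.* **50**, 2096–2126.

Rubin, H. and K.S. Song (1995), Exact computation of the asymptotic efficiency of maximum likelihood estimators of a discontinuous signal in a Gaussian white noise, *Ann. Statist.* **23**, 732–739.

Wang, R. and X. Shao (2023), Dating the break in high-dimensional data, *Bernoulli* **29**; arXiv:2002.04115.

Wang, T. and R.J. Samworth (2018), High dimensional change point estimation via sparse projection, *J. Roy. Statist. Soc. Ser. B* **80**, 57–83.

arXiv:2410.23706, Complex trend inference for high-dimensional piecewise locally stationary time series, preprint.

arXiv:2612.49789, Sharp sparsity transitions for dating common mean breaks in panels, preprint.
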